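\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{How much dispersion do delays need to stabilize a network?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}

In the mean-field equation of an inhibitory neural network, gamma distributed delays prevent instability at every coupling strength only if their variance is at least the square of their mean.
We determine the exact threshold among all delay distributions.
The least ratio of variance to squared mean for which no coupling strength produces a growing mode is an explicit function of the mean delay, decreasing from $1/2$ to $\pi^2/8-1$, and it is attained by a unique distribution.
A shape that works for all mean delays at once needs a ratio of at least $1/2$.
Only the triangular distribution attains this value, and it stabilizes the nonlinear equation as well.

\end{abstract}

\maketitle


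Inhibition that arrives late generates a rhythm.
A network can escape this if its signals arrive with a variety of delays~\cite{dispersion}.
How much variety does it need?

Omi and Shinomoto answered this question for gamma distributed delays~\cite{omi}.
Their answer can be stated in terms of the relative variance $R$, the variance of the delays divided by their squared mean.
For $R\ge1$ the network has ``perfect stability'': no strength of inhibition and no mean delay destabilizes it.
For $1/2\le R<1$ stability can be lost, but it always returns when the mean delay is long enough.
For $R<1/2$ it does not return if the inhibition is strong.

Beyond particular families, the known results are mainly sufficient conditions for stability.
Bernard and Crauste proved that if a single delay is stable, so is every distribution with the same mean and an exponential tail~\cite{crauste}.
Higher moments give further sufficient conditions and approximate stability boundaries~\cite{moments}.
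The closest work to ours is that of Anderson, who proposed $R$ as an index of stability, proved that sufficiently smooth convex densities are stable for all mean delays, and noted that convex densities have $R\ge1/2$~\cite{anderson}.
Convexity is not necessary for perfect stability, however~\cite{bernard}, so this leaves open how narrow a stabilizing distribution can be.

In this Letter we find the least dispersion, with no assumption on the shape of the distribution.
For each mean delay we obtain the exact minimum of $R$ at which no strength of inhibition produces a growing mode, together with the unique minimizer.
The two thresholds $1$ and $1/2$ of the gamma family are replaced by the sharp universal values $1/2$ and $\pi^2/8-1$.
For $R<1/2$ we determine, to within an additive constant $2$, the largest gain up to which stability can be kept for all mean delays.


We start from the macroscopic equation of Ref.~\cite{omi},
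\begin{equation}
\tau\frac{dX(t)}{dt}=-X(t)+F\left(W\int_0^\infty g(s)X(t-s)\,ds+S\right),
\label{eq:macro}
\end{equation}
where $F(I)=\sqrt{2/\pi}\int_0^Ie^{-x^2/2}dx$, $\tau>0$, and the coupling is inhibitory, $W<0$.
Throughout, $g$ is any probability distribution on $[0,\infty)$ with mean $T>0$ and finite variance.
It need not have a density or a bounded support.
Brackets denote averages over $g$, so that $R=\langle s^2\rangle/T^2-1$.

There is a unique stationary state $X_0$, and its characteristic equation is
\begin{equation}
\beta K(z)=1,\qquad K(z)\equiv\frac{G(z)}{1+\tau z},\qquad G(z)\equiv\langle e^{-zs}\rangle,
\label{eq:char}
\end{equation}
where the slope $\beta=WF'(WX_0+S)$ can take any negative value.
A growing mode is a root with $\mathrm{Re}\,z>0$.
The critical gain $\beta_c\in[1,\infty]$ is the infimum of $|\beta|$ over the negative $\beta$ that have a growing mode.
Thus every real value taken by $K$ in $\mathrm{Re}\,z>0$ is at least $-1/\beta_c$.
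The critical gain depends only on the shape of $g$ and on $T/\tau$, and we may vary this ratio by changing $\tau$ with $g$ fixed.
We call $g$ perfectly stable if $\beta_c=\infty$ for every $\tau>0$.

A useful quantity is
\begin{equation}
P(\omega)\equiv\langle\sin\omega s+\omega\tau\cos\omega s\rangle=-(1+\omega^2\tau^2)\,\mathrm{Im}\,K(i\omega).
\label{eq:P}
\end{equation}
If $P\ge0$ for all $\omega>0$, then $\beta_c=\infty$.
Indeed, $K$ is positive on the positive real axis, and the bounded harmonic function $\mathrm{Im}\,K$ is then negative inside the first quadrant by the maximum principle.
The converse is false.
Two equally weighted delays $0$ and $2T$ are perfectly stable, since $\mathrm{Re}\,G\ge0$ in the right half plane, yet their $P$ changes sign at $\omega T=\pi/2$.
The main difficulty below is to allow for such changes of sign.


Our results rest on one inequality.
For an angle $0<\theta<\pi/2$, define a frequency, a time and a number by
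\begin{equation}
\Omega=\frac{\cot\theta}{\tau},\qquad L=\frac{2\theta}{\Omega},\qquad d=\frac{1-\theta\cot\theta}{2\theta^2},
\label{eq:param}
\end{equation}
so that $dL^2+\tau L=2/\Omega^2$.

(i) \textit{For every $g$, $\tau$ and $\theta$,}
\begin{equation}
Q\equiv\langle s^2\rangle-LT+dL^2\ \ge\ -\frac{2}{\Omega^2\beta_c}.
\label{eq:main}
\end{equation}

To prove this, put $y=s-L/2$ and $q(y)=y^2-L^2/4+dL^2$, so that $Q=\langle q\rangle$.
Define functions $A,B,C,D$, real for real $\omega$, by
\begin{equation}
A+iB=\langle e^{i\omega y}\rangle,\qquad C+iD=(1+i\omega\tau)e^{i\omega L/2}.
\end{equation}
They satisfy
\begin{equation}
P=CB+DA,\qquad A-iB=(C+iD)K(i\omega).
\label{eq:ABCD}
\end{equation}
The positive zeros $b_0<b_1<\cdots$ of $C$ are simple and solve $b_kL/2+\arctan b_k\tau=(k+1/2)\pi$.
Hence $b_0=\Omega$, $2k\pi<b_kL<(2k+1)\pi$, and
\begin{equation}
D(b_k)=\frac{1}{\sin(b_kL/2)}=(-1)^k\sqrt{1+b_k^2\tau^2}.
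\end{equation}
The functions $\cos b_ky$ are the even eigenfunctions of $-d^2/dy^2$ on $|y|\le L/2$ with the boundary conditions $u\pm\tau u'=0$ at $y=\pm L/2$.
This problem is self-adjoint and positive, so they form an orthogonal basis of the even functions, and $C$ has no nonreal zeros.
The ground state, normalized as a probability density on $|y|\le L/2$, and its Fourier transform are
\begin{equation}
\phi(y)=\frac{\Omega\cos\Omega y}{2\sin\theta},\qquad \Phi(\omega)=\frac{C(\omega)}{1-\omega^2/\Omega^2}.
\end{equation}

Two integrations by parts give the coefficients of $q$ in this basis,
\begin{equation}
c_k=\frac{4\sin(b_kL/2)}{b_k\,[L/2+\tau/(1+b_k^2\tau^2)]}\left(\frac1{\Omega^2}-\frac1{b_k^2}\right)=O(k^{-2}).
\label{eq:ck}
\end{equation}
Since $c_0=0$, the function $q$ changes sign in the interval, and so $0<d<1/4$.
By Eq.(\ref{eq:ABCD}), $c_kA(b_k)$ is a positive multiple of $P(b_k)$ for each $k\ge1$.

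We continue the series to the whole line.
For any frequency $a>0$ other than $b_1,b_2,\dots$, define the even functions
\begin{equation}
h(y)=q(y)-\sum_{k\ge1}c_k\cos b_ky,\qquad h_a(y)=\int_0^ya\sin[a(y-v)]\,h(v)\,dv.
\label{eq:hdef}
\end{equation}
Both vanish for $|y|\le L/2$.
Termwise integration gives
\begin{equation}
h_a(y)=q(y)-\frac{2}{a^2}\left(1-\frac{\cos ay}{\Phi(a)}\right)-\sum_{k\ge1}\frac{c_k\cos b_ky}{1-b_k^2/a^2},
\label{eq:ha}
\end{equation}
where the coefficient of $\cos ay$ is identified from $\int h_a\phi\,dy=0$.
We shall show that
\begin{equation}
h(y)>0\quad(|y|>L/2),\qquad h_a(y)\ge0\quad(\text{all }y).
\label{eq:pos}
\end{equation}
Let us first see how this yields Eq.(\ref{eq:main}).

Between any two positive frequencies at which $P$ has opposite signs, there is an $a$ for which $K(ia)$ is real and
\begin{equation}
-1/\beta_c\le K(ia)\le1.
\label{eq:cross}
\end{equation}
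To see this, apply the intermediate value theorem to $\mathrm{Im}\,K$ on the line $\mathrm{Re}\,z=\epsilon$, and let $\epsilon\downarrow0$ along a subsequence.
Choose one such $a$ for each pair of rational frequencies with opposite signs, and call the resulting countable set $\mathcal A$.
By continuity of $P$, the set $\mathcal A$ has a point strictly between any two frequencies with opposite signs.
Each $b_k$ decreases strictly with $\theta$, so no $b_k$ lies in $\mathcal A$ except for countably many $\theta$.
We may discard those values, because the inequalities to be proved are continuous in $\theta$.

For $a\in\mathcal A$, Eq.(\ref{eq:ABCD}) gives $A(a)/\Phi(a)=(1-a^2/\Omega^2)K(ia)$.
Averaging Eqs.(\ref{eq:hdef}) and (\ref{eq:ha}) over $g$, we obtain
\begin{eqnarray}
Q&=&\langle h\rangle+\sum_{k\ge1}c_kA(b_k),\label{eq:id0}\\
Q&=&\langle h_a\rangle+\frac{2[1-K(ia)]}{a^2}+\frac{2K(ia)}{\Omega^2}+\sum_{k\ge1}\frac{c_kA(b_k)}{1-b_k^2/a^2}.\label{eq:ida}
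\end{eqnarray}
We combine these identities so as to correct the signs in the series.
The device is an interlacing multiplier, of the kind used by Brockett and Willems for nonlinear feedback~\cite{brockett}.

Choose $a_*>0$, depending only on $g$, such that $\langle\sin\omega s\rangle$ and $\langle\cos\omega s\rangle$ are positive on $(0,a_*]$.
Then $P>0$ there.
List $a_*,b_1,\dots,b_N$ in increasing order, omitting the points where $P=0$.
The $j$th maximal run of points with $P<0$ is preceded by a point with $P>0$.
Take $a_j\in\mathcal A$ between that point and the run, and let $a_j'$ be the last point of the run.
Then $a_*<a_1<a_1'<a_2<\cdots$, and
\begin{equation}
M(\omega)\equiv\prod_{j\ge1}\frac{1-\omega^2/a_j'^2}{1-\omega^2/a_j^2}=\rho_0+\sum_{j\ge1}\frac{\rho_j}{1-\omega^2/a_j^2},
\label{eq:M}
\end{equation}
with $M=1$ if there is no run.
The weights $\rho_0,\rho_1,\dots$ are positive by interlacing, and their sum is $M(0)=1$.
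By construction $M(b_k)P(b_k)\ge0$ for $1\le k\le N$, and $0<M(b_k)\le1$ for $k>N$.
Add Eq.(\ref{eq:id0}) with weight $\rho_0$ and Eq.(\ref{eq:ida}) at $a=a_j$ with weights $\rho_j$.
With Eq.(\ref{eq:pos}), this gives
\begin{equation}
Q\ge2\sum_{j\ge1}\rho_j\left[\frac{1-K(ia_j)}{a_j^2}+\frac{K(ia_j)}{\Omega^2}\right]-\sum_{k>N}|c_k|.
\label{eq:comb}
\end{equation}
Each bracket is at least $-1/(\Omega^2\beta_c)$, and Eq.(\ref{eq:main}) follows as $N\to\infty$.

The same argument shows that a change of sign costs extra variance.
Suppose that $\beta_c=\infty$ and $P<0$ on $[\omega_1,\omega_2]$, where $0<\omega_1<\omega_2$.
Take $b_N>\omega_2$ and add $\omega_2$ to the list.
The run containing it has $a_j'\ge\omega_2$, and also $a_j<\omega_1$ because $P(a_j)=0$.
Since now $0\le K(ia_j)\le1$, each bracket in Eq.(\ref{eq:comb}) is at least $a_j^{-2}\min(1,a_*^2/\Omega^2)$.
The $\omega^2$ terms of Eq.(\ref{eq:M}) give $\sum_{j\ge1}\rho_ja_j^{-2}=\sum_{j\ge1}(a_j^{-2}-a_j'^{-2})$.
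Therefore
\begin{equation}
Q\ge2\min(1,a_*^2/\Omega^2)\,(\omega_1^{-2}-\omega_2^{-2})>0.
\label{eq:gap}
\end{equation}


It remains to prove Eq.(\ref{eq:pos}).
We choose the unit of time so that $L=1$, and write $u_\pm(t)=u(t\pm1/2)$ for $t\ge0$.

First let $a\le2\pi$.
Then $a<b_1$, so $\Phi(a)>0$, and Eqs.(\ref{eq:ck}) and (\ref{eq:ha}) give
\begin{equation}
h_{a+}(t)-h_{a-}(t)=2t-2\sum_\nu p_\nu\sin\nu t,\qquad
p_a=\frac{2\sin(a/2)}{a^2\Phi(a)},\qquad p_{b_k}=\frac{c_k\sin(b_k/2)}{b_k^2/a^2-1},
\end{equation}
where $\nu$ runs over $a,b_1,b_2,\dots$.
All $p_\nu$ are nonnegative, and $p_{b_k}=O(k^{-5})$.
The left side has zero derivative at $t=0$, since $h_a$ is continuously differentiable and vanishes for $|y|\le1/2$.
Thus $\sum\nu p_\nu=1$.
From $\sin\nu t\le\nu t$ we get $h_{a+}\ge h_{a-}$, and hence $h_a\ge0$.

For $a>2\pi$, and for $h$ itself, we use a recurrence.
Let $Eu(t)=\tau^{-1}\int_0^te^{-(t-v)/\tau}u(v)\,dv$.
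Every smooth even function $u$ satisfies
\begin{equation}
u_+=(1-2E)u_-+Er,\qquad r\equiv\tau(u_+-u_-)'+u_++u_-,
\label{eq:rec}
\end{equation}
because $u_+(0)=u_-(0)$.
For $u=\cos\omega y$ we have $r=2C(\omega)\cos\omega t$.
Uniformly convergent series in $\cos b_ky$ therefore obey the recurrence with $r=0$, and $h$ and $h_a$ obey it respectively with
\begin{equation}
r=2t^2+4\Omega^{-2},\qquad r=2t^2+4(\Omega^{-2}-a^{-2})(1-\cos at).
\end{equation}
As $\Omega<\pi<a$ and $8/\Omega^2=4d+4\tau$, both sources satisfy $2t^2\le r\le2t^2+1+4\tau$.

Let $u$ be $h$ or $h_a$, and let $0<t\le1$.
Since $u_-=0$ on $[0,1]$, the first two steps of the recurrence are
\begin{eqnarray}
u(t+1/2)&=&Er(t)>0,\\
u(t+3/2)&=&e^{-t/\tau}Er(1)+E\left[r+r(\cdot+1)-2Er\right](t).
\end{eqnarray}
Put $m=1+2\tau$.
The bounds on $r$ and the formula $E(t^2)=t^2-2\tau t+2\tau^2(1-e^{-t/\tau})$ give
\begin{equation}
r(t)+r(t+1)-2Er(t)\ge2\left[1+2mt-m^2(1-e^{-t/\tau})\right]\ge0.
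\end{equation}
The last step uses $e^{-t/\tau}=e^{-1/m}e^{1/m-t/\tau}\ge(1-1/m)(1+1/m-t/\tau)$.
Hence $u>0$ for $1/2<y\le5/2$.

For larger $y$, the growth of $q$ dominates the series.
Write $h=q-f_1-d\,f_2$, where $f_1$ and $f_2$ are the eigenfunction series of $y^2-1/4$ and of $1$, including $k=0$, continued to the line.
Their coefficients are $O(k^{-2})$, so both obey the recurrence with $r=0$ and are consequently locally Lipschitz.
For $f_1$, the recurrence gives $\tau(f_{1+}-f_{1-})'=-(f_{1+}+f_{1-})$, which implies that
\begin{equation}
\int_{t-1/2}^{t+1/2}f_1'^2\,dy+\frac{(f_{1+}+f_{1-})^2}{2\tau}
\end{equation}
is constant.
Its value at $t=0$ is $1/3$.
Covering $[-y,y]$ by at most $2y+1$ unit intervals, and using evenness and the Schwarz inequality, we find
\begin{equation}
\int_0^y|f_1'|\,dv\le\sqrt{y(2y+1)/6}\le(y+1/4)/\sqrt3.
\label{eq:f1}
\end{equation}

The function $1-f_2$ vanishes for $|y|\le1/2$ and obeys the recurrence with $r=2$.
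Iteration gives, for $y>0$,
\begin{equation}
-f_2'(y)=2\sum_{n\ge0}\ell_n(y-n-1/2),\qquad \ell_n(t)=\tau^{-1}\varphi_n(2t/\tau).
\end{equation}
Here $\ell_n$ is zero for $t<0$ and has the Laplace transform $(\tau z-1)^n/(\tau z+1)^{n+1}$, so that $\varphi_n(x)=e^{-x/2}\mathrm L_n(x)$ are the orthonormal Laguerre functions.
Their three-term relation shows that $(x-2n-1)\varphi_n$ has norm $\sigma_n=\sqrt{n^2+(n+1)^2}$.
The Schwarz inequality with the weight $\sigma_n^2+(x-2n-1)^2$ then gives
\begin{equation}
\left(\int_0^\infty|\varphi_n|\,dx\right)^2\le2\pi\sigma_n\le2\pi(\sqrt2\,n+1)\le(n+3)^2.
\end{equation}
Thus $\int|\ell_n|\le(n+3)/2$, while $\int\ell_n=(-1)^n$ and $\ell_0\ge0$.
The negative parts of $\ell_0,\dots,\ell_N$ therefore have total mass at most $N(N+7)/8+1/2$.

Finally, $u(y)=\int_0^yw(v)h'(v)\,dv$, with $w=1$ for $u=h$ and $w=1-\cos[a(y-v)]$ for $u=h_a$.
In both cases $0\le w\le2$, and $\int_0^y2vw\,dv\ge y^2-\pi^{-2}$ because $a>2\pi$.
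For $y\ge5/2$, let $N=\lfloor y-1/2\rfloor\ge2$.
Using Eq.(\ref{eq:f1}) and $4d<1$, we obtain
\begin{equation}
u(y)\ge y^2-\frac1{\pi^2}-\frac{2}{\sqrt3}\left(y+\frac14\right)-\frac{N(N+7)}8-\frac12
\ge0.875N^2-1.03N-1.22>0.
\end{equation}
This proves Eq.(\ref{eq:pos}), and with it statement (i).


We now identify the narrowest stabilizing distribution.
Given $T/\tau$, choose $\theta$ from
\begin{equation}
1+\frac T\tau=\frac{2}{\theta\cot\theta+\cos^2\theta}.
\label{eq:theta}
\end{equation}
The solution is unique, as the right side increases from $1$ to $\infty$ on $(0,\pi/2)$.
With $\eta=\tau/T$, define
\begin{equation}
R_*=2\eta(1+\eta)\,\theta\tan\theta-2\eta^2\tan^2\theta-1.
\label{eq:Rstar}
\end{equation}

(ii) \textit{Among all distributions with mean $T$ and $\beta_c=\infty$, the least relative variance is $R_*$. It is attained only by}
\begin{equation}
g_*(s)=\Omega\,\frac{(2\theta-\Omega s)\cos(\Omega s-\theta)+\cos\theta\,\sin(2\theta-\Omega s)}{\sin\theta\,(2\theta+\sin2\theta)},\qquad 0\le s\le L.
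\label{eq:gstar}
\end{equation}
\textit{Every distribution with mean $T$ and $R<R_*$ has $\beta_c\le2\eta^2\tan^2\theta/(R_*-R)$. As $T/\tau$ goes from $0$ to $\infty$, $R_*$ decreases strictly from $1/2$ to $\pi^2/8-1\approx0.234$.}

For example, $R_*\approx0.40$ at $T=\tau$ and $R_*\approx0.27$ at $T=10\tau$, whereas gamma distributed delays need $R\ge1$ in both cases.

Since $Q=T^2(R-R_*)$, the two bounds follow from (i).
To check that $g_*$ attains the minimum, take $\Omega=1$, so that $L=2\theta$ and $\tau=\cot\theta$.
The function $g_*$ is nonnegative, and $g_*(s)+g_*(L-s)=2\phi(s-L/2)$.
It is thus a probability density, and it has $Q=\int q\phi\,dy=0$.
For $0<s<L$, direct calculation gives
\begin{equation}
(\phi*\phi)(s)=\frac{(2\theta-s)\cos s+\sin(2\theta-s)}{8\sin^2\theta},\qquad
g_*-\tau g_*'=-\frac{8\,(\phi*\phi)'}{2\theta+\sin2\theta}.
\end{equation}
(The self-convolution of a ground state is familiar from Bohman's extremal problem~\cite{bohman}.)
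Integrating by parts, with $g_*(L)=(\phi*\phi)(L)=0$, we find
\begin{equation}
P_*(\omega)=\int_0^L(g_*-\tau g_*')\sin\omega s\,ds=\frac{4\,\omega\,\Phi(\omega)^2}{2\theta+\sin2\theta}\ge0\qquad(\omega>0).
\label{eq:Pstar}
\end{equation}
Hence $\beta_c=\infty$.
The slope $P_*'(0)$ equals the mean delay plus $\tau$, and Eq.(\ref{eq:theta}) shows that this mean is $T$.

Let $g$ be any minimizer, so that $Q=0$.
Equation (\ref{eq:gap}) forces $P\ge0$ for $\omega>0$.
Equations (\ref{eq:pos}) and (\ref{eq:id0}) then show that $g$ is supported in $[0,L]$ and that $A(b_k)=P(b_k)=0$ for $k\ge1$.
These zeros of the nonnegative function $P$ are at least double.

Now an entire function $U$ with $|U|\le\mathrm{const}\times e^{L|\mathrm{Im}\,\omega|/2}$ is zero if it vanishes at $\pm b_k$ for all $k\ge1$ and doubly at the origin.
For $U/\Phi$ is entire, and it is $O(|\omega|)$ on the circles $|\omega|L=(2n+1)\pi$, where $|\sin(\omega L/2)|$ is comparable to $e^{L|\mathrm{Im}\,\omega|/2}$.
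It is therefore a polynomial of degree at most one, with a double zero.
This applies first to $A-A_*$, where stars refer to $g_*$.
Then $P-P_*=C(B-B_*)$, so $B-B_*$ vanishes at $\pm b_k$.
It vanishes doubly at the origin because the means agree.
Thus $A=A_*$ and $B=B_*$, that is, $g=g_*$.

Statement (i), applied to $g_*$ with all angles, shows that the solution of Eq.(\ref{eq:theta}) maximizes the right side of Eq.(\ref{eq:Rstar}) at fixed $\eta$.
We may therefore differentiate at fixed $\theta$, which gives
\begin{equation}
\frac{dR_*}{d\eta}=2\eta\tan\theta\left(\theta-\frac{4\sin^2\theta}{2\theta+\sin2\theta}\right).
\end{equation}
This is positive, because $\theta^2/\sin^2\theta+\theta\cot\theta-2=4\sum_{n\ge2}(n-1)\zeta(2n)(\theta/\pi)^{2n}$.
In units with $L=1$, the density $g_*$ tends uniformly on $[0,1]$ to
\begin{equation}
g_0(s)=2(1-s)\quad(T/\tau\to0),\qquad g_\infty(s)=\pi(1-s)\sin\pi s\quad(T/\tau\to\infty).
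\end{equation}
Their relative variances are $1/2$ and $\pi^2/8-1$, which completes the proof of (ii).


These two limits give the universal counterparts of the two thresholds of the gamma family.

(iii) \textit{A perfectly stable distribution has $R\ge1/2$. The triangle $g_0$ is perfectly stable, and up to scale it is the only such distribution with $R=1/2$. A shape for which $\beta_c\to\infty$ as $T/\tau\to\infty$ has $R\ge\pi^2/8-1$, and such shapes exist for every $R$ in $(\pi^2/8-1,1]$.}

The triangle is perfectly stable because, for every $\tau$ and $\omega>0$, it has
\begin{equation}
P(\omega)=\frac{2(\omega-\sin\omega)}{\omega^2}+\frac{2\tau(1-\cos\omega)}{\omega}>0.
\label{eq:Ptri}
\end{equation}
Conversely, let $g$ be perfectly stable, scaled to $T=1/3$.
Let $\tau\to\infty$, choosing $\theta$ so that $L=1$.
Then $\Omega\to0$, $d\to1/6$ and $Q\to T^2(R-1/2)$, and (i) gives $R\ge1/2$.
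If $\langle\cos\omega s\rangle$ is negative somewhere, then $P<0$ on a fixed interval for all large $\tau$, and Eq.(\ref{eq:gap}) gives $R>1/2$.
So $R=1/2$ requires $\langle\cos\omega s\rangle\ge0$ for all $\omega$.
With $\{s\}$ the fractional part, the Fourier series of $\{s\}^2-\{s\}+1/6$ gives in this case
\begin{equation}
0=\left\langle s^2-s+\tfrac16\right\rangle=\left\langle s^2-s-\{s\}^2+\{s\}\right\rangle+\sum_{k\ge1}\frac{\langle\cos2\pi ks\rangle}{\pi^2k^2}.
\end{equation}
All terms on the right are nonnegative.
Hence $g$ is supported in $[0,1]$, and $\langle\cos\omega s\rangle$ has a double zero at each $2\pi k$.
The conditions $\langle\cos2\pi ks\rangle=0$ say that $g$ has a density with $g(s)+g(1-s)=2$.
The conditions $\langle s\sin2\pi ks\rangle=0$ say that $sg(s)=(1-s)g(1-s)$.
Together they give $g=g_0$.

For the second threshold, let $\tau\to0$ in (i) with $\Omega=4/(\pi T)$ fixed.
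Then $Q\to T^2(R+1-\pi^2/8)$, which gives the bound.
To approach it, mix $g_\infty$ with a positive fraction of the exponential distribution of the same mean.
This realizes every $R$ in the stated range.
The limit of Eq.(\ref{eq:Pstar}) shows that $g_\infty$ has $\langle\sin\omega s\rangle\ge0$ for $\omega>0$, and for the mixture the inequality is strict.
By the maximum principle, its $G$ takes no negative value in $\mathrm{Re}\,z\ge0$.
Suppose it had growing modes $z_n$ with $\tau_n\to0$ and bounded $\beta_n$.
Then $|G(z_n)|=|1+\tau_nz_n|/|\beta_n|$ stays away from zero, so the $z_n$ are bounded by the Riemann--Lebesgue lemma.
At a limit point $G$ would be negative, which is a contradiction.


What is the best that a less dispersed distribution can do?
Let $\beta_{\min}$ be the infimum of $\beta_c$ over $T/\tau$ for a given shape.
It is the bottom of the unstable region in the plane of mean delay and gain.

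(iv) \textit{For $0\le R<1/2$, the supremum of $\beta_{\min}$ over all shapes with relative variance $R$ satisfies}
\begin{equation}
\frac{2+2R}{1-2R}-2<\sup\beta_{\min}\le\frac{2+2R}{1-2R}.
\label{eq:finite}
\end{equation}

For the upper bound, take a finite $\gamma$ with $0<\gamma\le\beta_{\min}$, and add instantaneous lines to form $\tilde g=[\delta(s)+\gamma g(s)]/(1+\gamma)$.
The characteristic equation of $\tilde g$ at any gain $\gamma'$ is that of $g$ with another $\tau$, at the gain $\gamma\gamma'/(1+\gamma+\gamma')<\gamma$.
Hence $\tilde g$ is perfectly stable.
By (iii), $(1+R)(1+\gamma)/\gamma\ge3/2$, which is the bound.

For the lower bound, consider the distances between distinct sites of a chain with $N+1$ sites,
\begin{equation}
g(s)=\sum_{j=1}^N\frac{2(N+1-j)}{N(N+1)}\,\delta(s-j).
\end{equation}
Their relative variance is $R_N=(N-1)/(2N+4)$.
Positivity of the Fej\'er kernel gives $\mathrm{Re}\,G\ge-1/N$ on the imaginary axis, and so in the right half plane.
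It follows from Eq.(\ref{eq:char}) that $\beta_{\min}\ge N$.
Mixing with the exponential distribution of the same mean preserves the bound on $\mathrm{Re}\,G$ and realizes any $R\in[R_N,1]$.
The choice $N=\lfloor(2+2R)/(1-2R)\rfloor-1$ has $R_N\le R$ and proves Eq.(\ref{eq:finite}).
At $R=1/3$, for instance, the optimum lies between $7$ and $8$, while the gamma distribution has $\beta_c=4$ at $T=3\tau$.


So far we have excluded only growing modes of the linearized equation.
An arbitrarily small excess of variance is enough to exclude oscillations of any amplitude.

(v) \textit{Let $g$ be a triangle $g_0$ of any scale, or a mixture of $g_*$ with any positive fraction of the exponential distribution of the same mean. For all $W<0$ and $S$, every solution of Eq.(\ref{eq:macro}) with a bounded Lipschitz history converges to $X_0$.}

By Eqs.(\ref{eq:Pstar}) and (\ref{eq:Ptri}), and since the exponential distribution has $P=\omega(T+\tau)/(1+\omega^2T^2)$, each of these distributions satisfies $P\ge c\,\omega/(1+\omega^2\tau^2)$ for $\omega>0$, with some $c>0$.
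The rest is the standard frequency-domain argument of Popov type~\cite{nohel}.
Put $x=X-X_0$, $\xi=g*x$ and $\psi(\xi)=X_0-F(WX_0+W\xi+S)$.
The function $\psi$ is bounded and increasing with $\psi(0)=0$, and $x$ is bounded and Lipschitz.
For $t>0$ we have $\tau x'+x=-u$ with $u=\psi(\xi)$.
Thus $\xi=\xi_0-\chi*u$, where $u=0$ for $t<0$ and $\chi$ has the Laplace transform $K$.
The free response $\xi_0$ has an integrable derivative on $t>0$, because $T$ is finite.

Let $\hat u_t$ be the Fourier transform of $u$ restricted to $[0,t]$.
Causality and Parseval's identity give
\begin{equation}
\frac1\pi\int_0^\infty\frac{\omega P(\omega)}{1+\omega^2\tau^2}\,|\hat u_t|^2\,d\omega
=\int_0^tu\,(\chi*u)'\,dv=\int_0^tu\,\xi_0'\,dv-\int_{\xi(0)}^{\xi(t)}\psi(v)\,dv.
\end{equation}
The right side is bounded in $t$, so the lower bound on $P$ makes $(E^2u)'$ square integrable on $t>0$.
As $x+Eu$ decays exponentially, $(Ex)'=(x-Ex)/\tau$ is square integrable too.
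Being Lipschitz, it tends to zero.
Every locally uniform limit of translates $x(\cdot+t_n)$ with $t_n\to\infty$ is therefore a constant $\bar x$.
This constant solves $\bar x+\psi(\bar x)=0$, so $\bar x=0$.
Every sequence of such translates has a convergent subsequence, and (v) follows.


In summary, we have found the least dispersion of delays that protects the macroscopic equation (\ref{eq:macro}) against arbitrarily strong inhibition.
For perfect stability the standard deviation must be at least $1/\sqrt2$ times the mean.
The one shape that achieves this is the distribution of distances between two points drawn uniformly from a segment.
The thresholds are necessary and sharp, but exceeding them is not sufficient, as the time-lagged distributions of Ref.~\cite{omi} show.
For a finite critical gain we do not claim that Eq.(\ref{eq:main}) is optimal.
It would be of interest to close the gap in Eq.(\ref{eq:finite}) and to find the best shapes in that case.


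\begin{thebibliography}{99}

\bibitem{dispersion}
F. M. Atay, Phys. Rev. Lett. \textbf{91}, 094101 (2003);
C. W. Eurich, A. Thiel, and L. Fahse, Phys. Rev. Lett. \textbf{94}, 158104 (2005);
U. Meyer, J. Shao, S. Chakrabarty, S. F. Brandt, H. Luksch, and R. Wessel, Biol. Cybern. \textbf{99}, 79 (2008).

\bibitem{omi}
T. Omi and S. Shinomoto, \textit{Can distributed delays perfectly stabilize dynamical networks?}, arXiv:0710.3475 (2007).

\bibitem{crauste}
S. Bernard and F. Crauste, \textit{Optimal linear stability condition for scalar differential equations with distributed delay}, arXiv:1405.7333 (2014).

\bibitem{moments}
S. Bernard, J. B\'elair, and M. C. Mackey, Discrete Contin. Dyn. Syst. Ser. B \textbf{1}, 233 (2001);
S. A. Campbell and R. Jessop, Math. Model. Nat. Phenom. \textbf{4}(2), 1 (2009).

\bibitem{anderson}
R. F. V. Anderson, Math. Biosci. \textbf{105}, 81 (1991); see also J. Math. Anal. Appl. \textbf{163}, 184 (1992).

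\bibitem{bernard}
S. Bernard, \textit{Distributed delays stabilize negative feedback loops}, arXiv:0910.4520 (2009).

\bibitem{brockett}
R. W. Brockett and J. L. Willems, IEEE Trans. Autom. Control \textbf{10}, 255 (1965); \textbf{10}, 407 (1965).

\bibitem{bohman}
H. Bohman, Ark. Mat. \textbf{4}, 99 (1960).

\bibitem{nohel}
J. A. Nohel and D. F. Shea, Adv. Math. \textbf{22}, 278 (1976).

\end{thebibliography}

\end{document}
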